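# Near-Optimal Mapping of Network States: A Termwise Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

After a localized disruption, a network operator usually sees only a sample of the failed nodes. Adhikari, Rangudu, Prakash and Vullikanti infer the remaining failures with an algorithm called GraphMap. They show that its description length is at most $\log n$ above the optimum, where $n$ is the number of possible seeds of the disruption. We give a simpler, self-contained proof, which bounds the contribution of each seed and adds the $n$ bounds. The theorem concerns GraphMap with two slips in its pseudocode corrected: the score must be minimized, and the observed set must itself be a candidate. One family of examples shows that both corrections are necessary and that the bound is tight for this algorithm. With the algorithm written in product form, the proof also covers failure and sampling probabilities equal to one.

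## 1 Introduction

Failures in road networks and power grids often have a common local cause, such as a storm or an accident [2]. They are therefore correlated, and the reported failures carry information about the unreported ones. Adhikari et al. [1] cast the recovery of the full failure set as an optimization problem, GraphStateInf, using the Minimum Description Length (MDL) principle. Their main result [1, Theorem 3.1] is that their algorithm GraphMap solves this problem up to an additive error of $\log n$.

Their proof fixes the size of the solution, sums the scores of a different candidate set for each seed, and extracts a good seed by averaging. It then bounds the cost of that seed's candidate and appeals to the search over sizes. This candidate need not be the one that the algorithm returns. Can we reason about the returned set directly?

A neighboring problem is finding the most probable state of a mixture of product distributions. There, the best state of the best component is optimal up to a factor equal to the number of components [3]. The MDL cost contains a binomial coefficient that couples the nodes, so its terms are not product distributions. However, factors that depend only on the size of a set can be handled by sorting [4]. These two standard ideas are all that we use, and we prove what we need of each.

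This paper makes two contributions.

1. We derive the $\log n$ guarantee for the corrected GraphMap from one chain of three inequalities. The proof needs no averaging, no auxiliary seed, and no separate passage from a fixed size to the final output. In product form it applies to all probabilities in $[0,1]$.

2. We give a family of instances which shows that the guarantee fails if either correction is omitted, and that the error of GraphMap can be arbitrarily close to $\log n$ for every $n\ge2$.

Section 2 recalls the problem, and Section 3 contains the algorithm and the proof. Section 4 gives the examples. Sections 5 and 6 discuss earlier work and conclude.

## 2 Problem Formulation

The model and the objective are those of [1]. Logarithms are in base 2, with $-\log 0=\infty$ and $0^0=1$.

**2.1 Failure Model.** Let $V$ be the finite node set of the network. A single seed $s\in V$ is drawn with probability $p(s)$. The *seed nodes* are those with $p(s)>0$, and $n$ denotes their number. Given $s$, each node $v$ fails independently with probability $F(v\mid s)$. The failure set is thus equal to $I$ with probability

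$$P(I\mid s)=\prod_{v\in I}F(v\mid s)\prod_{v\in V\setminus I}\bigl(1-F(v\mid s)\bigr).$$

**2.2 Probes.** Each failure is reported independently with probability $\gamma$. Let $\mathcal Q$ be the set of reported nodes, and let $q=|\mathcal Q|$. Reports are never false [1, Section 2.5], so a set $I$ is *feasible* if $\mathcal Q\subseteq I\subseteq V$.

**2.3 MDL Cost.** For $s\in V$ and a feasible set $I$, define the *weight*

$$w(s,I)=\binom{|I|}{q}\,\gamma^{2q}\,(1-\gamma)^{2(|I|-q)}\;p(s)\,P(I\mid s).\tag{2.1}$$

We abbreviate the cost $\mathcal L(|\mathcal Q|,|I|,I,\mathcal Q)$ of [1, Eq. (2.8)] by $\mathcal L(I)$. With its four terms under one logarithm, it reads

$$\mathcal L(I)=-\log\sum_{s\in V}w(s,I).\tag{2.2}$$

Only the $n$ seed nodes contribute to this sum.

**2.4 The Formal Problem.**

GraphStateInf: *Given $(V,\mathcal Q,p,F,\gamma)$, find a feasible set $I^*$ of minimum cost $\mathcal L(I^*)$.*

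## 3 Proposed Proof

**3.1 Algorithm GraphMap.** Suppose first that $0<\gamma<1$ and that every $F(v\mid s)<1$, as the formulas of [1] require. The algorithm is specified there through

$$f(s,v)=\frac{(1-\gamma)^2F(v\mid s)}{1-F(v\mid s)},\qquad g(s)=\frac{p(s)}{(1-\gamma)^{2q}}\prod_{v\in V}\bigl(1-F(v\mid s)\bigr).$$

For each $s$, it sorts $V\setminus\mathcal Q$ by decreasing $f(s,v)$. The candidate $I_s(k)$ consists of $\mathcal Q$ and the first $k$ nodes in this order, and its score is

$$\alpha(s,k)=-\log\Bigl[\binom{q+k}{q}\,g(s)\prod_{v\in I_s(k)}f(s,v)\Bigr].$$

It returns a candidate of smallest score, over all $s\in V$ and $0\le k\le|V|-q$.

This description corrects two slips in [1, Algorithm 2]. Line 21 there maximizes $\alpha$, and line 17 starts at $k=1$, although the accompanying proof assumes that every size is searched. The guarantee is false with either slip in place (Section 4.3).

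Since $f(s,v)$ is strictly increasing in $F(v\mid s)$, the two quantities give the same order. Cancelling the denominators of $f$ against the factors of $g$ gives

$$\alpha(s,k)=-\log w(s,I_s(k))+2q\log\gamma .$$

The last term is constant, so GraphMap makes exactly the choices of Algorithm 1.

> **Algorithm 1** GraphMap [1], corrected and in product form
>
> **Input:** $(V,\mathcal Q,p,F,\gamma)$. Ties are broken arbitrarily.
>
> 1. For each $s\in V$, sort $V\setminus\mathcal Q$ by decreasing $F(v\mid s)$.
> 2. For each $s$ and $0\le k\le|V|-q$, let $I_s(k)$ be $\mathcal Q$ together with the first $k$ nodes in the order for $s$.
> 3. Among the pairs $(s,I_s(k))$, choose a pair $(\hat s,\hat I)$ of largest weight, and return $\hat I$.

Algorithm 1 remains meaningful when $\gamma=1$ or some $F(v\mid s)=1$. Both cases occur in the experiments of [1], and we allow them from now on.

**3.2 The Guarantee.**

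**Theorem 3.1.** *Consider any instance with $n$ seed nodes and with $\gamma$ and all $F(v\mid s)$ in $[0,1]$. If $I^*$ is a feasible set of minimum cost and $\hat I$ is the output of Algorithm 1, then*

$$\mathcal L(\hat I)\le\mathcal L(I^*)+\log n .$$

*Proof.* Let $k=|I^*|-q$. For every seed node $s$,

$$w(s,I^*)\;\le\;w(s,I_s(k))\;\le\;w(\hat s,\hat I)\;\le\;2^{-\mathcal L(\hat I)}.\tag{3.1}$$

For the first inequality, turn $I^*$ into $I_s(k)$ by exchanging the nodes $v\in I^*\setminus I_s(k)$, one at a time, for the nodes $u\in I_s(k)\setminus I^*$. By the sorting, $a=F(u\mid s)$ is at least $b=F(v\mid s)$. Each exchange preserves the size and replaces a factor $b(1-a)$ of the weight by $a(1-b)\ge b(1-a)$. The second inequality is step 3 of the algorithm. The third holds because $w(\hat s,\hat I)$ is one of the nonnegative terms in (2.2).

Adding (3.1) over the $n$ seed nodes gives $2^{-\mathcal L(I^*)}\le n\,2^{-\mathcal L(\hat I)}$, which is the claim. ∎

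The product form keeps the running time given in [1].

**Lemma 3.1.** *Algorithm 1 can be implemented with $O(|V|^2\log|V|)$ arithmetic operations and comparisons.*

*Proof.* The factors of (2.1) that depend only on $|I|$ can be tabulated with $O(|V|)$ operations. For each $s$, sorting takes $O(|V|\log|V|)$ comparisons. Prefix products of $F(v\mid s)$ and suffix products of $1-F(v\mid s)$ then give all the values $P(I_s(k)\mid s)$ with $O(|V|)$ further operations. ∎

## 4 Examples

The examples below are not needed for the proof. They show that the bound is sharp and that the two corrections are necessary.

**4.1 Setup.** Fix $n\ge2$ and $t>0$, and put $Z=n+2t$. Take $V=\{1,\dots,n\}$, $\mathcal Q=\{1\}$ and $\gamma=1/2$. Let $p(2)=(1+2t)/Z$, and let $p(s)=1/Z$ for $s\ne2$. Set

$$F(1\mid s)=\frac12\quad\text{for all }s,\qquad F(2\mid2)=\frac{2t}{1+2t},$$

and let all other failure probabilities be zero. This instance satisfies the restrictions at the start of Section 3.1.

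Write $R=\{1,2\}$, which is the candidate $I_2(1)$. Substituting into (2.1) gives

$$w(s,\mathcal Q)=\frac1{8Z}\quad\text{for all }s,\qquad w(2,R)=\frac t{8Z},$$

and all other weights vanish. Hence

$$\mathcal L(R)=\mathcal L(\mathcal Q)+\log n-\log t,\tag{4.1}$$

and every feasible set other than $\mathcal Q$ and $R$ has infinite cost.

**4.2 Tightness.** Let $1<t<n$. The optimum is $\mathcal Q$, but the unique heaviest pair is $(2,R)$, so GraphMap returns $R$. By (4.1), its error tends to $\log n$ as $t$ decreases to 1.

**4.3 The Two Corrections.** Let $t<1$. By (4.1), $\mathcal Q$ is the only feasible set whose cost is within $\log n$ of the optimum. A search that starts at $k=1$ cannot return $\mathcal Q$. A search that maximizes $\alpha$ does not return it either, even if $k=0$ is included. Such a search picks a lightest pair, and $(2,R)$ is lighter than every pair $(s,\mathcal Q)$.

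## 5 Related Work

The relevant earlier work concerns network state inference, maximization in mixture models, and objectives that depend on the size of a set.

The problem, the algorithm and the $\log n$ bound are due to Adhikari et al. [1], with a preliminary version in [5]. Their failure model builds on Agarwal et al. [2]. Rodríguez et al. [6] later studied a variant with connectivity queries.

The proof in [1] is the only earlier proof of Theorem 3.1 that we have seen, and it also begins with the first inequality of (3.1). It then sums over seeds and averages. We compare each term with the algorithm's choice before summing, which makes the averaging and the analysis of an auxiliary candidate unnecessary. This also settles a step left implicit in [1]. GraphMap selects by $\alpha$ rather than by $\mathcal L$, so a bound on the cost of some candidate does not by itself bound the cost of the output. In Section 4.2, for instance, the optimum is a candidate and is passed over.

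The closest argument to ours is that of Conaty, Mauá and de Campos [3, Theorem 2]. They show that the max-product algorithm approximates the largest probability in a mixture of $n$ product distributions within a factor of $n$. The last two inequalities of (3.1), followed by summation, are their argument applied to the weights (2.1), and we do not claim to have simplified that part. Their theorem does not apply as stated, because $\binom{|I|}{q}$ does not in general factor over the nodes.

Gupta, Sarawagi and Diwan [4] maximize binary node scores together with an arbitrary function of the set size by sorting and trying each prefix. The exchange step in our proof is the usual justification of this method. GraphMap amounts to running the method once for each seed and keeping the heaviest result.

## 6 Conclusions

Once its two slips are corrected, GraphMap returns a set whose total weight is at least each of the $n$ terms that make up the total weight of the optimum. This fact gives the additive $\log n$ guarantee, and no smaller bound in terms of $n$ holds for the algorithm. The proof uses only that the sampling factor in (2.1) is nonnegative and depends on $I$ through $|I|$. It therefore applies unchanged to any other encoding of the probes with these two properties.

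## References

[1] B. Adhikari, P. Rangudu, B. A. Prakash, and A. Vullikanti. Near-optimal mapping of network states using probes. In *Proc. SIAM International Conference on Data Mining (SDM)*, 2018. doi:10.1137/1.9781611975321.12.

[2] P. K. Agarwal, A. Efrat, S. K. Ganjugunte, D. Hay, S. Sankararaman, and G. Zussman. The resilience of WDM networks to probabilistic geographical failures. *IEEE/ACM Transactions on Networking*, 21(5):1525–1538, 2013.

[3] D. Conaty, D. D. Mauá, and C. P. de Campos. Approximation complexity of maximum a posteriori inference in sum-product networks. In *UAI*, 2017. Theorem numbering follows arXiv:1703.06045.

[4] R. Gupta, S. Sarawagi, and A. A. Diwan. Generalized collective inference with symmetric clique potentials. arXiv:0907.0589, 2009.

[5] P. Rangudu, B. Adhikari, B. A. Prakash, and A. Vullikanti. Using partial probes to infer network states. In *Workshop on Mining and Learning with Graphs (MLG)*, 2017.

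[6] A. Rodríguez, B. Adhikari, A. D. González, C. Nicholson, A. Vullikanti, and B. A. Prakash. Mapping network states using connectivity queries. arXiv:2012.03413, 2020.
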